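# On finding all roots of a complex polynomial by Newton's method with a frozen derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Modified Newton method, in which the derivative is re-evaluated after $m$ steps, for complex polynomials of degree $d\ge2$ with roots in the unit disc. If the derivative is never re-evaluated, a fixed set of $2d-1$ starting points finds every root of every such polynomial, and no smaller set does. If $d$ is a prime power, no method whose convergence is stable under perturbation of the polynomial can use fewer points; for general $d$, such methods need $2d-o(d)$. For finite but very large $m$, a set of $2d-1$ points on a circle of random radius suffices with high probability. A variant that updates only the modulus of the derivative approximates all roots within $\varepsilon$ from $3d$ points, using $O(d^2\log(1/\varepsilon))$ evaluations in the worst case.

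**AMS Subject Classification (2020).** 65H04; 30C15; 37F10; 55R80

**Keywords.** modified Newton method; global convergence; universal starting points; Schwarz genus

## 1 Introduction

We consider the Modified Newton method for a complex polynomial $F$. The derivative is computed at the current point $x$ and kept for $m$ steps:

$$y_0=x,\qquad y_{j+1}=y_j-\frac{F(y_j)}{F'(x)},\qquad T_m(x)=y_m. \tag{1.1}$$

The method iterates $T_m$. For $m=1$ it is Newton's method, and for $m=2$ it is the Traub or Potra–Pták method. By $m=\infty$ we mean the sequence $\{y_j\}$ itself, also called the simplified Newton method.

Măruşter [10] showed that (1.1) has local order $m+1$, estimated its radius of convergence independently of $m$, and asked how long the derivative should be kept. A radius of convergence tells us where to start only if the root is already roughly known. Here we look for starting points that need no such knowledge.

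Let $\mathcal P_d$ be the set of monic polynomials of degree $d\ge2$ with all roots in the closed unit disc. Every polynomial of degree $d$ takes this form after scaling. A set $S$ is *universal* for a method if, for every $F\in\mathcal P_d$ and every root $p$ of $F$, the method converges to $p$ from some point of $S$.

Hubbard, Schleicher and Sutherland [7] constructed a universal set of about $1.11\,d\log^2d$ points for Newton's method. Bollobás, Lackmann and Schleicher [2] showed that $O(d(\log\log d)^2)$ random points succeed with high probability. Schleicher [12] bounded the number of Newton steps needed to approximate all roots within $\varepsilon$ by $O(d^4\log^2d+d^3\log^2d\,|\log\varepsilon|)$ in the worst case, with much better bounds for random polynomials.

These results rest on the topology of Newton's immediate basins. For $m=2$, Canela, Evdoridou, Garijo and Jarque [4] conjectured the corresponding topological properties, which were proved for special families in [4, 5].

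In this paper we show that freezing the derivative gives a universal set of the least possible size. For $m=\infty$, every root attracts a whole arc of each large circle, of angle almost $\pi/(d-1)$ (Theorem 3.1). This has the following consequences.

1. For $m=\infty$, the smallest universal set has exactly $2d-1$ points (Corollary 3.2).
2. Every method with stable convergence needs at least $d+d^*-1$ starting points, where $d^*$ is the largest prime power not exceeding $d$ (Theorem 3.3). Thus $2d-1$ is optimal among all such methods when $d$ is a prime power, and asymptotically optimal in general.
3. For finite $m$ with $\log m\ge Kd^2\log d$, where $K$ is an absolute constant, $2d-1$ points on a circle of random radius fail with probability $O(d^3\log d/\log m)$. There is also a universal set of $d(2d-1)$ points (Theorem 3.4).
4. If re-evaluation changes only the modulus of the frozen slope, then $3d$ points, an absolute constant $m$, and $O(d^2\log(1/\varepsilon))$ evaluations suffice for accuracy $\varepsilon$ (Theorem 3.5).

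The proofs compare (1.1) with the flow of $\dot z=-F(z)$ in complex time. The half-planes of Lemma 2.2 are known from the theory of polynomial vector fields begun by Douady, Estrada and Sentenac; see [3, 9]. We include a proof. The use of univalent functions to control Newton-type steps goes back to Smale [13]. The lower bound combines the Schwarz genus, as used by Smale [14] and computed by Vassiliev [15], with a standard complex from graph colouring [1].

## 2 Preliminaries

Throughout, $F\in\mathcal P_d$. All constants, including those in $O(\cdot)$, are absolute unless stated otherwise. For $|x|>1$ put

$$\Phi(x)=\int_x^\infty\frac{d\xi}{F(\xi)},$$

integrating along the ray through $x$. This function is holomorphic, and $\Phi'=-1/F$.

**Lemma 2.1.** *There is a constant $K_0$ such that, for $|x|\ge K_0$,*

$$\Phi(x)F'(x)=\frac d{d-1}+O(|x|^{-1}),\qquad -\frac{x\Phi'(x)}{\Phi(x)}=(d-1)\bigl(1+O(|x|^{-1})\bigr), \tag{2.1}$$

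$$\log\bigl((d-1)x^{d-1}\Phi(x)\bigr)=O(d/|x|),\qquad \frac{|x|}2\le\bigl((d-1)|\Phi(x)|\bigr)^{-1/(d-1)}\le2|x|. \tag{2.2}$$

*Proof.* Put $\eta=1/(|x|-1)$. Summing over the roots gives $|xF'/F-d|\le d\eta$ and $|\log(F/x^d)|\le d\eta$. Hence, for $s\ge1$, we have $F(x)/F(sx)=s^{-d}e^{E}$ with $|E|\le d\eta\log s$. Therefore

$$\Bigl|\frac{(d-1)\Phi(x)F(x)}x-1\Bigr|\le(d-1)\int_1^\infty s^{-d}(s^{d\eta}-1)\,ds\le\frac{2\eta}{1-2\eta}.$$

All the statements follow from these three estimates. □

Fix a root $p$ and put $\lambda=F'(p)$. Let $\nu=\lambda/|\lambda|$ if $\lambda\ne0$, and $\nu=1$ otherwise. Define

$$\rho(\tau)=\operatorname{Re}(\nu\tau),\qquad H=\{\tau:\rho(\tau)>0\},\qquad H_\delta=\{\tau\ne0:\rho(\tau)\ge\delta|\tau|\}.$$

Note that $\rho(\tau)/|\tau|$ is a 1-Lipschitz function of $\arg\tau$.

**Lemma 2.2.** *The equation $\dot z=-F(z)$ has a holomorphic solution on $H$, omitting all roots of $F$, such that:*

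*(a) $z(\tau)\to\infty$ as $\tau\to0$, and $\Phi(z(\tau))=\tau$ for small $\tau$;*

*(b) $z(\tau)\to p$ as $\rho(\tau)\to\infty$;*

*(c) if $\lambda\ne0$, then $z(\tau)=\psi(e^{-\lambda\tau})$ with $\psi$ univalent in the unit disc and $\psi(0)=p$; if $\lambda=0$, then $z$ is univalent in $H$.*

*Proof.* Near infinity, $\Phi=\chi^{d-1}$ for a local coordinate $\chi$ vanishing at infinity. Along a solution, $\Phi(z(\tau))-\tau$ is constant while $z$ is large. So a solution taking a large value at $\tau_1$ has the form

$$z(\tau)=\chi^{-1}\bigl((\tau-\tau_*)^{1/(d-1)}\bigr),\qquad \tau_*=\tau_1-\Phi(z(\tau_1)). \tag{2.3}$$

This formula continues along every path in a punctured disc $0<|\tau-\tau_*|<r_0$, where $r_0$ depends only on $F$. It is unbounded only near $\tau_*$. In particular, no nonconstant solution is entire.

We first construct a solution near $p$. If $\lambda\ne0$, then $\xi=\exp(\lambda\int dz/F)$ is a local coordinate at $p$ in which $\dot\xi=-\lambda\xi$. Its inverse $\psi$ gives the periodic solution $\psi(e^{-\lambda\tau})$ for large $\rho(\tau)$.

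If $F\sim\alpha(z-p)^k$ with $k\ge2$, substitute $z=p+((k-1)\alpha Z)^{-1/(k-1)}$. For large $M$, the equation has $|\dot Z-1|\le1/10$ in the sector $|\arg(Z-M)|<5\pi/6$. Integrating along rays from $Z(0)=M$ gives a solution on $|\arg\tau|<3\pi/4$ with $|Z-M-\tau|\le|\tau|/10$. Thus $z\to p$ as $\tau\to\infty$ in this sector.

In both cases, extend $z$ to a maximal half-plane $\{\rho>s_0\}$. Here $s_0$ is finite, since $z$ is not entire. If $z$ were bounded near every boundary point, the local existence theorem would extend it across each of them. It would then extend to a larger half-plane: in the first case by periodicity, and in the second because the sector contains all but a bounded part of each vertical strip.

Thus $z(\tau_n)\to\infty$ along a sequence tending to a boundary point, which we translate to $0$. Apply (2.3) at $\tau_n$ for large $n$. The point $\tau_*$ is outside $H$, so (2.3) holds on the convex set $H\cap\{|\tau-\tau_*|<r_0\}$. Since $z$ is unbounded near $0$, we get $\tau_*=0$. This proves (a), and (b) holds by construction. By uniqueness, a nonconstant solution omits the roots.

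Finally, suppose $z(\tau_1)=z(\tau_1+\omega)$ with $\omega\ne0$ and $\rho(\omega)\ge0$. By uniqueness, $z(\tau+\omega)=z(\tau)$ on $H$. If $\lambda\ne0$, local injectivity of $\psi$ gives $e^{-\lambda\omega}=1$. If $\lambda=0$, then $z(\tau_1)=z(\tau_1+n\omega)\to p$, which is impossible. This proves (c). □

From now on $z$ denotes this solution. It is univalent in the disc with centre $\tau$ and radius

$$r(\tau)=\min\{\rho(\tau),1/|\lambda|\},$$

where $1/0=\infty$. We use the classical theorems on univalent functions [6].

**Lemma 2.3.** *Let $\tau\in H$, $r=r(\tau)$ and $y=z(\tau)$.*

*(a) We have $r|F(y)|\le4|y-p|$ and $r|F'(y)|\le4$.*

*(b) If $0<\delta\le1$, $h\in H_{\delta/2}$ and $|h|\le\delta r/80$, then $y-hF(y)=z(\tau')$, where*

$$|\tau'-\tau-h|\le20|h|^2/r,\qquad \rho(\tau')\ge\rho(\tau)+\delta|h|/4.$$

*(c) Let $\lambda\ne0$ and $\xi=e^{-\lambda\tau}$, and let $l$ be the distance from $p$ to the nearest other root. Then $|y-p|\le4l|\xi|/(1-|\xi|)^2$. If $|\xi|\le e^{-3}$, then $|F'(y)|\ge|\lambda|/2$.*

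*Proof.* The function $g(v)=(z(\tau+rv)-y)/(r\dot z(\tau))$ is normalized and univalent in the unit disc. Since $z$ omits $p$ and $\ddot z/\dot z=-F'(z)$, part (a) follows from Koebe's quarter theorem and Bieberbach's inequality.

The inverse of $g$ is defined and bounded by $1$ on $|w|<1/4$. Schwarz's lemma gives $|g^{-1}(w)-w|\le20|w|^2$. Taking $\tau'=\tau+rg^{-1}(h/r)$ proves (b).

For (c), the quarter theorem gives $|\psi'(0)|\le4l$, and the growth theorem gives the first estimate. For the second, use $F'(y)=\lambda(1+\xi\psi''/\psi')$ and $|\xi\psi''/\psi'|\le(4|\xi|+2|\xi|^2)/(1-|\xi|^2)$. □

The first steps after a derivative evaluation are too long for Lemma 2.3(b). To control them we use

$$q(\tau)=\tau F'(z(\tau)),$$

which equals $k/(k-1)$ when $F=(z-p)^k$. For $1<a\le2$ define

$$G(t)=t\Bigl(1-\frac{a-1}t\Bigr)^{-1/(a-1)},\qquad t_0=a,\qquad t_{j+1}=G(t_j).$$

The quotient $G(t)/t$ is a power series $1+1/t+\cdots$ with nonnegative coefficients. It is bounded on $|t|\ge0.8a$, uniformly in $a$. By Cauchy's estimates,

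$$G(t)=t+1+O(|t|^{-1}),\qquad G'(t)=1+O(|t|^{-2})\qquad(|t|\ge0.9a). \tag{2.4}$$

For real $t\ge a$ we have $1\le G(t)-t\le G(a)-a\le3$. Hence $j+1\le t_j\le3j+2$.

**Lemma 2.4.** *There is a constant $c>0$ with the following property. Let $0<\delta\le1$, $\eta\le c\delta$, $J\ge1$ and $\tau_0\in H_\delta$. Suppose that*

$$|q(\tau)-a|\le\eta\quad\text{for }\tau\in H_{\delta/2},\quad |\tau_0|/2\le|\tau|\le4(J+1)|\tau_0|. \tag{2.5}$$

*Put $x=z(\tau_0)$ and $h=1/F'(x)$, and define $y_j$ by (1.1).*

*(a) We have $h\in H_{\delta/2}$, and $y_j=z(\tau_j)$ with $\tau_j=ht_j(1+O(\eta))$ for $j\le J$.*

*(b) If also $J\ge320/\delta^2$ and $|h\lambda|\le\delta/80$, then for all $j\ge J$ we have $y_j=z(\tau_j)$, with*

$$\rho(\tau_j)\ge\delta j|h|/4,\qquad |\tau_{j+1}-\tau_j-h|\le20|h|^2/r(\tau_j).$$

*In particular, $y_j\to p$.*

*Proof.* (a) Since $\tau_0/h=q(\tau_0)$ is within $\eta$ of $a$, we have $h\in H_{\delta/2}$ for small $c$. A step from $z(ht)$ arrives at $z(ht')$ if

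$$\int_t^{t'}\exp\Bigl(-\int_t^s q(hv)\,\frac{dv}v\Bigr)ds=1. \tag{2.6}$$

With $a$ in place of $q$, the solution is $t'=G(t)$.

Fix a small constant $c_0$, and let $j<J$, $|t/t_j-1|\le c_0\delta$ and $|t'-G(t)|\le c_0\delta$. By (2.4), the segment $[t,t']$ has bounded length, and its multiple by $h$ lies in the region (2.5). So replacing $q$ by $a$ changes the left side of (2.6) by $O(\eta)$. After this replacement, the derivative with respect to $t'$ is $(t/t')^a$, whose real part is bounded below by a positive constant. Rouché's theorem therefore gives a solution $t'=G(t)+O(\eta)$ of (2.6).

By (2.4), the errors $e_j=|\tau_j/h-t_j|$ satisfy

$$e_0\le\eta,\qquad e_{j+1}\le\bigl(1+O((j+1)^{-2})\bigr)e_j+O(\eta).$$

Hence $e_j=O(\eta(j+1))=O(\eta t_j)$. For small $c$ this is at most $c_0\delta t_j$, which closes the induction.

(b) Part (a) gives $\rho(\tau_J)\ge\delta J|h|/4$. Thus $r(\tau_J)\ge80|h|/\delta$, and Lemma 2.3(b) applies. It applies at all later steps too, because $r$ does not decrease when $\rho$ increases. Convergence follows from Lemma 2.2(b). □

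The last lemma is needed only for Theorem 3.4. It says that $q$ is almost constant away from at most $d-1$ scales.

Let $p$ have multiplicity $k_0$. Number the roots $p_1,\dots,p_d$ so that the distances $l_j=|p_j-p|$ are nondecreasing. Define the *break points*

$$b_j=-\sum_{i=2}^d\log\max\{l_i,l_j\},\qquad k_0<j\le d.$$

Put $b_{d+1}=-\infty$, $b_{k_0}=+\infty$ and $l_{d+1}=\infty$. For $k_0\le k\le d$, *zone $k$* is the interval $(b_{k+1},b_k)$. If $p$ is simple, then $b_2=-\log|\lambda|$.

**Lemma 2.5.** *Let $\tau\in H_{1/(16d)}$, and suppose that $\log|\tau|$ lies in zone $k\ge2$, at distance at least $D$ from its ends. If $de^{-D/(2d)}$ is below a small constant, then*

$$q(\tau)=\frac k{k-1}+O\bigl(de^{-D/(2d)}\bigr).$$

*Proof.* Put

$$M=e^{D/(2d)},\qquad w=z-p,\qquad \alpha=\prod_{j>k}(p-p_j),\qquad Z=\frac1{(k-1)\alpha w^{k-1}}.$$

In the annulus $Ml_k\le|w|\le l_{k+1}/M$ we have $F=\alpha w^k(1+O(d/M))$ and $wF'/F=k+O(d/M)$. Hence

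$$\dot Z=1+O(d/M),\qquad ZF'(z)=\frac k{k-1}+O(d/M). \tag{2.7}$$

The definitions of $b_k$ and $b_{k+1}$ show that $|Z|\le|\tau|/((k-1)M)$ on the outer circle, and $|Z|\ge|\tau|M/d$ on the inner circle, whenever these circles are present.

Follow the ray from $0$ through $\tau$. Along it, $z$ moves from $\infty$ to $p$. If $k<d$, let $\tau_1$ be the last point of the ray at which $z$ lies on the outer circle. Lemma 2.3(a) gives $r(\tau_1)\le8|\tau|/M$. Since $|\tau|<1/|\lambda|$, this forces $r(\tau_1)=\rho(\tau_1)$, and so $|\tau_1|\le128d|\tau|/M<|\tau|$. If $k=d$, take $\tau_1=0$, where $Z$ has limit $0$.

After $\tau_1$, the trajectory remains inside the outer circle. Since $|\dot Z|\le2$ in the annulus, it cannot reach the inner circle before $\tau$. Integrating the first relation in (2.7) gives $Z(\tau)=\tau(1+O(d/M))$. The second relation completes the proof. □

## 3 Global convergence and starting points

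Write $S(N,R)=\{Re^{2\pi ij/N}:0\le j<N\}$.

**Theorem 3.1.** *There is a constant $K_1$ with the following property. Let $0<\delta<1/2$ and $R\ge K_1\delta^{-(d+1)/(d-1)}$. For every $F\in\mathcal P_d$ and every root $p$, simple or multiple, the circle $|x|=R$ contains a closed arc of angle*

$$\frac{(1-2\delta)\pi}{d-1}$$

*from every point of which the method (1.1) with $m=\infty$ converges to $p$.*

*Proof.* Let $x_*$ be the first point where the curve $z(s\bar\nu)$, $s>0$, meets the circle. Then $\Phi(x_*)$ is a positive multiple of $\bar\nu$. Take the arc centred at $x_*$.

By (2.1), along the circle $\arg\Phi$ changes at most $(d-1)(1+\delta)$ times as fast as $\arg x$. On the arc, therefore,

$$|\arg(\nu\Phi(x))|\le\frac\pi2(1-2\delta)(1+\delta)\le\frac\pi2(1-\delta).$$

Thus $\Phi(x)\in H_\delta$. The identity $z(\Phi(x))=x$ holds near $x_*$, and hence on the whole arc by analytic continuation.

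Fix $x$ on the arc, and put $\tau_0=\Phi(x)$ and $J=\lceil320/\delta^2\rceil$. Along each ray in $H$, the identity $\Phi(z(\tau))=\tau$ persists as long as $|z(\tau)|\ge K_0$. For $|\tau|\le4(J+1)|\tau_0|$, this identity and (2.2) give

$$|z(\tau)|\ge\frac R4(4J+4)^{-1/(d-1)}\ge c_1K_1/\delta$$

with a constant $c_1>0$. For large $K_1$ the right side exceeds $K_0$, so the identity holds throughout this range. By (2.1), condition (2.5) holds with $a=d/(d-1)$ and $\eta=O(\delta/K_1)$.

Finally, $|\lambda|\le2^{d-1}$. By the Gauss–Lucas theorem, $|F'(x)|\ge d(R-1)^{d-1}$. Hence $|h\lambda|\le2/(R-1)\le\delta/80$, and Lemma 2.4(b) applies. □

**Corollary 3.2.** *Let $m=\infty$. There is a constant $K_2$ such that $S(2d-1,R)$ is universal for every $R\ge K_2d$. No set of fewer than $2d-1$ points is universal.*

*Proof.* Take $\delta=1/(4d-2)$. The arcs then have angle $2\pi/(2d-1)$, so each contains a point of $S(2d-1,R)$. Since $\delta^{-2/(d-1)}\le36$, we may take $K_2=144K_1$.

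For the second statement, let $F\in\mathcal P_d$ have real simple roots. By (2.2), as $R\to\infty$ the argument of $x_*$ tends to an angle $\theta_p$ with $e^{i(d-1)\theta_p}=\nu=\pm1$. So $\theta_p$ is the central direction of one of the $2d-2$ open sectors that form $\{\operatorname{Re}x^{d-1}\ne0\}$. Since $\delta$ is arbitrary, $p$ attracts all sufficiently distant points on each ray of that sector. By symmetry, the same holds for the conjugate sector.

Starting points to the right of all roots converge monotonically to the largest root, by convexity. Likewise, points to the left converge to the smallest root. Hence the $d-2$ interior roots occupy all $2d-4$ sectors that miss the real axis. The smallest root must then occupy the sector about the negative axis. Thus every sector except the one about the positive axis belongs to a root other than the largest.

Now let $S$ have at most $2d-2$ points. Choose $v\notin S$ in the open unit disc so that no two points of $S$ subtend exactly the angle $\pi/(d-1)$ at $v$. The directions from $v$ to $S$ then leave a gap larger than $\pi/(d-1)$.

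Replace $F(x)$ by $\gamma^dF((x-v)/\gamma)$. This conjugates (1.1) by an affine map. Choose $\arg\gamma$ so that the sector of the largest root lies in the gap and no point of $S$ lies on a sector boundary. For small $|\gamma|$, the new polynomial belongs to $\mathcal P_d$, and every point of $S$ converges to one of the other roots. □

We next compare this number with what any method can achieve. Consider $N$ procedures, each of which returns at most one root of a given polynomial. They may, for example, be the runs of an iteration from $N$ starting points. A procedure finds a simple root $p$ of $F$ *stably* if, for every monic polynomial of degree $d$ sufficiently close to $F$, it returns the root close to $p$.

For (1.1) with finite $m$, including Newton's method, convergence to a simple root is always stable. This follows from continuity and local convergence. Convergence to a simple root in Theorem 3.1 is stable too: $h\in H_{\delta/2}$ and $|h\lambda|\le\delta/80$ imply $|1-h\lambda|<1$.

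We use the following theorem of Vassiliev [15]. *If $k$ is a prime power, the space of unordered sets of $k$ distinct points in $\mathbb C$ cannot be covered by fewer than $k$ open sets on each of which the points can be ordered continuously.*

**Theorem 3.3.** *Suppose that, for every monic polynomial of degree $d$ with simple roots in the open unit disc, each root is found stably by at least one of $N$ given procedures. Then*

$$N\ge d+d^*-1,$$

*where $d^*$ is the largest prime power not exceeding $d$. In particular, $N\ge2d-1$ if $d$ is a prime power, and $N\ge2d-o(d)$ in general.*

*Proof.* Let $B$ be the space of these polynomials, and let $E$ be the space of pairs $(F,p)$ with $F\in B$ and $F(p)=0$. Let $U_s\subset E$ be the set of pairs found stably by procedure $s$. These open sets cover $E$, and none contains two pairs with the same $F$.

A partition of unity subordinate to this cover assigns to each $(F,p)$ a probability vector in $\mathbb R^N$. The vectors assigned to different roots of $F$ have disjoint supports. We obtain a continuous map from the space $X$ of ordered root tuples to

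$$Y=\{(v_1,\dots,v_d):\ v_i\text{ are probability vectors in }\mathbb R^N\text{ with disjoint supports}\}.$$

This map commutes with permutations of the $d$ entries.

The space $Y$ is a polyhedral complex. Its cells are products of simplices indexed by disjoint nonempty sets $A_1,\dots,A_d\subset\{1,\dots,N\}$. Their dimensions are $\sum(|A_i|-1)\le N-d$, and the symmetric group permutes them freely.

In the barycentric subdivision, the open stars of the barycentres of the $i$-dimensional cells are pairwise disjoint. Choose one star from each orbit, and call their union $Y_i$. Every orbit in $Y$ meets each $Y_i$ at most once, and meets at least one of $Y_0,\dots,Y_{N-d}$.

Pull these sets back to $X$ and project them to $B$. This covers $B$ by $N-d+1$ open sets, on each of which the roots are ordered continuously.

Now fix $d-d^*$ roots, and let the others move in a small disc avoiding them. A continuous ordering of all roots induces one of the moving roots. Since the disc is homeomorphic to $\mathbb C$, Vassiliev's theorem gives $N-d+1\ge d^*$. Finally, $d^*=d-o(d)$ by the prime number theorem. □

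We return to periodic re-evaluation. For large $m$, a cycle nearly preserves the direction of $\tau$, unless it begins close to a break point. A suitable choice of starting radius avoids this.

**Theorem 3.4.** *There is a constant $K_3$ with the following property. Let $m$ be finite with $\log m\ge K_3d^2\log d$, and put $R(\theta)=K_2d\,m^{\theta/(d-1)}$.*

*(a) Let $F\in\mathcal P_d$, and choose $\theta$ uniformly in $[0,1)$. With probability at least $1-K_3d^3\log d/\log m$, every root of $F$ is the limit of a $T_m$-orbit starting in $S(2d-1,R(\theta))$.*

*(b) The union of the sets $S(2d-1,R(i/d))$, $0\le i<d$, is universal for $T_m$.*

*Proof.* Fix $F$ and $p$. Put

$$\delta=\frac1{4d-2},\qquad W=K_4d\log d,\qquad \eta=de^{-W/(4d)}=d^{1-K_4/4}.$$

We take $K_4$ large, and then $K_3$ large in terms of $K_4$.

By the proof of Theorem 3.1, some point of $S(2d-1,R(\theta))$ has the form $x_0=z(\tau^{(0)})$ with $\tau^{(0)}=\Phi(x_0)\in H_\delta$. We shall write its iterates as $x_n=z(\tau^{(n)})$ and put $s_n=\log|\tau^{(n)}|$. By (2.2),

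$$s_0=s_*-\theta\log m+O(1),\qquad s_*=-\log\bigl((d-1)(K_2d)^{d-1}\bigr). \tag{3.1}$$

For $k\ge2$, put $L_k=\log(t_m/a)$, where the sequence $t_j$ is formed with $a=k/(k-1)$. Put $L_1=\log m$. Then $|L_k-\log m|\le2$.

*One cycle.* Suppose that $\tau^{(n)}\in H_{\delta/2}$, and that $s_n$ lies in a zone $k\ge2$ at distance at least $W$ from all break points. Let $D_n$ be the distance from the interval $[s_n,s_n+\log m]$ to the break points.

If $D_n\ge W$, call the cycle *interior*. By Lemma 2.5, Lemma 2.4(a) applies with $J=m$ and with $\delta/2$ in place of $\delta$. It gives

$$\log(\tau^{(n+1)}/\tau^{(n)})=L_k+O\bigl(de^{-D_n/(2d)}\bigr). \tag{3.2}$$

Otherwise, call the cycle *crossing*, and take $J=\lceil1280/\delta^2\rceil$. Since $\log(4J+4)\le W/2$, Lemma 2.5 gives (2.5) with error $O(\eta)$. Also $|h\lambda|\le2e^{-W}$, because $s_n\le b_2-W$ when $\lambda\ne0$. So Lemma 2.4(b) applies, again with $\delta/2$. Summing its step errors and using $1/r\le1/\rho+|\lambda|$ gives

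$$\tau^{(n+1)}=mh\Bigl(1+O\Bigl(\frac Jm+\frac{\log m}{\delta m}+e^{-W}\Bigr)\Bigr).$$

As $h=\tau^{(n)}/q(\tau^{(n)})$, it follows that

$$\log(\tau^{(n+1)}/\tau^{(n)})=\log(m/a)+O(\eta). \tag{3.3}$$

*Accumulated errors.* Consider any initial run of cycles satisfying the above assumptions. Each increases $s_n$ by $\log m+O(1)$. Each break point therefore accounts for at most three crossing cycles. The errors in (3.2) due to a given break point are bounded by two geometric series, with total $O(\eta)$.

Thus the errors in (3.2) and (3.3) sum to $O(d\eta)$, which is less than $\delta/2$ for large $K_4$. The main terms are real, so $\tau^{(n)}$ remains in $H_{\delta/2}$, including at the end of the run.

Define $\kappa$ by $\kappa(0)=0$ and $\kappa'=1/L_k$ in zone $k$. An interior cycle increases $\kappa(s_n)$ by $1$, up to the error in (3.2) divided by $L_k$. A crossing cycle increases it by $1+O(1/\log m)$. Together with (3.1), this gives

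$$\kappa(s_n)=\kappa(s_*)-\theta+n+O(d/\log m).$$

Consequently, $|s_n-b_j|<W$ is possible only if

$$\theta\equiv\kappa(s_*)-\kappa(b_j)+O(W/\log m)\pmod1.$$

Exclude these at most $d-1$ arcs of values of $\theta$. They depend only on $F$, $p$ and $m$. For every other $\theta$, induction shows that $\tau^{(n)}\in H_{\delta/2}$ and that $s_n$ stays at distance at least $W$ from the break points, up to and including its first entry into zone 1.

*Convergence.* If $p$ is multiple, there is no zone 1. Then $\rho(\tau^{(n)})\to\infty$, and $x_n\to p$.

If $p$ is simple, we eventually have $s_n\ge b_2+W$, so $|\lambda|\rho(\tau^{(n)})\ge\delta e^W/2$. By Lemma 2.3(c), $x_n$ lies in the disc $|x-p|\le l_2/(100d)$. Factoring $F$ shows that $|F'/\lambda-1|\le0.03$ on this disc. Every further step of (1.1) therefore at least halves the distance to $p$.

Each excluded arc has length $O(d\log d/\log m)$. Summing over the arcs and the roots proves (a). For large $K_3$, each arc is shorter than $1/d$. The arcs belonging to one root then exclude at most $d-1$ of the $d$ values $i/d$, which proves (b). □

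We now turn to efficiency. In Theorem 3.1 the multiplier $1-F'(p)/F'(x)$ is exponentially close to $1$, and in Theorem 3.4 the cycles are very long. Both defects disappear if re-evaluation keeps the argument of the frozen slope.

Put $h_0=1/F'(x_0)$. Obtain $x_{n+1}$ from $x_n$ by $m$ steps $y\mapsto y-h_nF(y)$, and then set

$$\arg h_{n+1}=\arg h_0,\qquad |h_{n+1}|=\min\Bigl\{2|h_n|,\ \frac{\delta}{160\,|F'(x_{n+1})|}\Bigr\}. \tag{3.4}$$

**Theorem 3.5.** *Let $\delta$ and $R$ be as in Theorem 3.1, and let $m\ge5120/\delta^2$. For every $F\in\mathcal P_d$ and every root $p$, the method (3.4) converges to $p$ from every point of the arc in Theorem 3.1. For $0<\varepsilon\le1/2$, its iterates remain within $\varepsilon$ of $p$ after $O(d\log(R/\varepsilon))$ cycles.*

*In particular, with $\delta=1/6$ and suitable absolute constants $R$ and $m$, the set $S(3d,R)$ is universal. A total of $O(d^2\log(1/\varepsilon))$ evaluations of $F$ and $F'$ produces $3d$ points such that every root is within $\varepsilon$ of one of them.*

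*Proof.* Write $\rho_n$ and $r_n$ for the values of $\rho$ and $r$ at the parameter of $x_n$. All $h_n$ lie in $H_{\delta/2}$. Lemma 2.4(b) gives $\rho_1\ge\delta m|h_0|/4\ge1280|h_0|/\delta$.

Suppose that $\rho_{n+1}\ge1280|h_n|/\delta$. We claim that $|h_{n+1}|\le\delta r_{n+1}/80$. If $|\lambda|\rho_{n+1}\le3$, this follows from $|h_{n+1}|\le2|h_n|$ and $r_{n+1}\ge\rho_{n+1}/3$. Otherwise, Lemma 2.3(c) gives $|F'(x_{n+1})|\ge|\lambda|/2$, and the claim follows from the second term in (3.4).

Thus Lemma 2.3(b) applies throughout the next cycle. By induction,

$$\rho_{n+1}-\rho_n\ge1280|h_n|/\delta\qquad(n\ge1).$$

On the other hand, Lemma 2.3(a) gives

$$|h_{n+1}|\ge\min\Bigl\{2|h_n|,\frac{\delta r_{n+1}}{640}\Bigr\}=\min\Bigl\{2|h_n|,\frac\delta{640|\lambda|}\Bigr\}.$$

Therefore

$$\rho_{n+1}-\rho_n\ge\min\{2^n|h_0|,\ 2/|\lambda|\}\qquad(n\ge1). \tag{3.5}$$

Put $\Lambda=\frac14(\varepsilon/4)^d$. Since $1/|h_0|\le d(R+1)^{d-1}$, we have $2^n|h_0|\ge2/\Lambda$ after $O(d\log(R/\varepsilon))$ cycles.

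If $|\lambda|\ge\Lambda$, each later cycle adds at least $2$ to $|\lambda|\rho$. By Lemma 2.3(c), with $l\le2$, another $O(\log(1/\varepsilon))$ cycles suffice.

If $|\lambda|<\Lambda$, one more cycle reaches the half-plane $\{\rho\ge1/\Lambda\}$, on which $r\ge1/\Lambda$. Its image under $z$ is connected and accumulates at $p$. Suppose that the image contains a point farther than $\varepsilon$ from $p$. Then it meets every circle $|y-p|=s$ with $0<s\le\varepsilon$.

On such a circle, $|F(y)|\ge\prod_j|s-l_j|$. By Chebyshev's bound for monic polynomials, this product is at least $(\varepsilon/4)^d$ for some $s\in(0,\varepsilon]$. But Lemma 2.3(a) gives $|F(y)|\le4\varepsilon\Lambda<(\varepsilon/4)^d$, a contradiction. This proves the error bound.

For $\delta=1/6$, the arcs have angle greater than $2\pi/(3d)$, which gives the last statement. □

Taking $\delta=1/(4d-2)$ instead, the method (3.4) works with $2d-1$ starting points and $O(d^4\log(d/\varepsilon))$ evaluations in total. Table 1 summarizes the comparison.

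| Method | Starting points | Guarantee |
|---|---|---|
| Newton [7] | about $1.11\,d\log^2d$ | universal |
| Newton [2] | $O(d(\log\log d)^2)$ | with high probability |
| (1.1), $m=\infty$ | $2d-1$ | universal and minimal |
| (1.1), $\log m\ge K_3d^2\log d$ | $2d-1$ | failure probability $O(d^3\log d/\log m)$ |
| (1.1), $\log m\ge K_3d^2\log d$ | $d(2d-1)$ | universal |
| (3.4), constant $m$ | $3d$ | universal, $O(d^2\log(1/\varepsilon))$ evaluations |
| Any stable method | at least $d+d^*-1$ | lower bound |

Table 1: Starting points needed to find all roots in $\mathcal P_d$.

**Remark 3.1.** Theorem 3.5 counts evaluations in exact arithmetic, and its output may contain repetitions or points far from every root. The appropriate comparison is with independent Newton orbits, as in [12]. We claim no improvement in arithmetic or bit complexity over algorithms that factor the polynomial [8, 11].

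**Remark 3.2.** Theorem 3.4 gives no information for small finite $m$, and in particular does not decide the conjecture of [4]. When $d$ is not a prime power, we have not determined the exact minimum number of starting points over all stable methods. It lies between $d+d^*-1$ and $2d-1$.
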